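\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theo}{Theorem}
\newtheorem{defi}[theo]{Definition}
\newtheorem{exam}[theo]{Example}
\newtheorem{rema}[theo]{Remark}

\title{Note on point masses and non-convexity \\ of the Gromov-Wasserstein problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kravtsova proved that the quadratic program defining the Gromov-Wasserstein distance between finite spaces is always non-convex. This note gives a three-sentence proof from the definition of convexity: point masses cost nothing, while their average has positive cost. A second short argument shows that the objective stays non-convex when restricted to the couplings, unless there is only one coupling.
\end{abstract}

The Gromov-Wasserstein (GW) distance of M\'emoli \cite{Memoli} compares two metric-measure spaces by finding a coupling of their measures that distorts distances as little as possible. For finite spaces, this means minimizing a quadratic form over a polytope. Breitung, Gervens and P\"orzgen \cite{Breitung} recently proved the problem NP-hard, and Soh \cite{Soh} independently did so for the variant with squared distances and exponent $2$.

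Those results concern the worst case. The main theorem of Kravtsova \cite{Kravtsova} concerns every input: for spaces with at least two points, the quadratic form is never convex, that is, its matrix is never positive semidefinite. The proof there arranges the coefficients in a symmetric matrix, computes a negative $2\times2$ principal minor, and invokes Sylvester's criterion. It is the only proof of the theorem that we know in the literature. A textbook alternative would be to use the spectral theorem, by which a non-zero symmetric matrix of trace zero has a negative eigenvalue.\footnote{The trace of the Hessian is used in Section 3.3 of \cite{Oles} to study non-convexity of a relaxation of the Gromov-Hausdorff distance.}

The proof given here starts from the same fact as these two arguments, namely that each point is at distance zero from itself. We read this fact as saying that the objective vanishes at every vertex of the probability simplex, which a convex function cannot do if it is positive inside. No minor, eigenvalue or semidefiniteness criterion is needed, nor is symmetry of the coefficients. The principle is elementary convexity and is not itself new.

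One may also ask whether the objective is non-convex on the feasible set. This is a stronger property than the one established in \cite{Kravtsova}, and it does not follow from the presence of a negative eigenvalue. We obtain it from the classical exchange of partners between two points, familiar from cyclical monotonicity (see Section 2.1 of \cite{Vayer}). The closest earlier results that we know are the concavity of the objective on couplings for exponent $2$ and conditionally negative definite distances (see \cite{Sejourne} and Section 3 of \cite{Vayer}), and explicit computations for two-point spaces such as those in \cite{Bauer}.

We proceed in the following order. Definition \ref{def:GW} and Remark \ref{rem:matrix} set up the program, and Example \ref{ex:two} writes it out for two-point spaces. Theorem \ref{thm:main} (main result) is Kravtsova's theorem with the simpler proof. Theorem \ref{thm:feasible} is the version on the feasible set, and Remark \ref{rem:QAP} shows why it needs its own argument. Example \ref{ex:count} gives the exact answer to an eigenvalue experiment of \cite{Kravtsova}.

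\begin{defi}[\textbf{GW distance between finite spaces, \cite{Memoli}}]\label{def:GW}
Let $X=\{x_1,\dots,x_m\}$ and $Y=\{y_1,\dots,y_n\}$ carry metrics $d_X,d_Y$ and probability measures $\mu_X,\mu_Y$, and let $p\in[1,\infty)$. The \textit{cost} of a vector $\mu=(\mu_{ij})\in\mathbb{R}^{mn}$ is
\begin{equation}\label{eq:Q}
Q(\mu):=\sum_{i,j,k,l}\bigl|d_X(x_i,x_k)-d_Y(y_j,y_l)\bigr|^p\,\mu_{ij}\,\mu_{kl}.
\end{equation}
The \textit{GW program} minimizes $Q$ over the set of couplings
\[
\mathcal{C}(\mu_X,\mu_Y):=\Bigl\{\mu\ge0:\ \sum_j\mu_{ij}=\mu_X(x_i)\ \forall i,\ \ \sum_i\mu_{ij}=\mu_Y(y_j)\ \forall j\Bigr\}.
\]
The $p$-GW distance is half the $p$th root of the minimum. We write $\delta_{ij}\in\mathbb{R}^{mn}$ for the unit point mass at $(x_i,y_j)$.
\end{defi}

\begin{rema}\label{rem:matrix}
The constraints are linear, and $Q(\mu)=\mu'\Gamma_p\mu$ for the symmetric matrix $\Gamma_p$ of coefficients in (\ref{eq:Q}), so this is a quadratic program. As in \cite{Kravtsova}, it is called \textit{non-convex} if $Q$ is not convex on $\mathbb{R}^{mn}$, or equivalently if $\Gamma_p$ is not positive semidefinite. The two wordings agree by the standard identity
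\begin{equation}\label{eq:gap}
(1-t)Q(u)+tQ(w)-Q\bigl((1-t)u+tw\bigr)=t(1-t)\,Q(u-w),
\end{equation}
which holds for any quadratic form, as one sees by expanding both sides.
\end{rema}

\begin{exam}\label{ex:two}
Let $m=n=2$, and put $a=d_X(x_1,x_2)$ and $b=d_Y(y_1,y_2)$. Then
\begin{equation}\label{eq:two}
\begin{split}
Q(\mu)={}&2a^p(\mu_{11}\mu_{21}+\mu_{12}\mu_{22})+2b^p(\mu_{11}\mu_{12}+\mu_{21}\mu_{22})\\
&+2|a-b|^p(\mu_{11}\mu_{22}+\mu_{12}\mu_{21}).
\end{split}
\end{equation}
No variable appears squared. The cost is therefore zero when all the mass sits in one entry, and positive when it is spread over all four.
\end{exam}

The same observation proves the theorem in general. We exclude only $m=n=1$, where $Q\equiv0$; the proof in \cite{Kravtsova} excludes this case too.

\begin{theo}[\textbf{Non-convexity of the GW program, \cite{Kravtsova}}]\label{thm:main}
For every $p\in[1,\infty)$ and any two finite metric-measure spaces that are not both single points, the GW program is a non-convex quadratic program.
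\end{theo}

\begin{proof}
Every point mass has cost $Q(\delta_{ij})=|0-0|^p=0$. If $Q$ were convex, their average $u=\frac1{mn}\sum_{i,j}\delta_{ij}$ would therefore satisfy $Q(u)\le0$. But $Q(u)>0$, since at $\mu=u$ every term of (\ref{eq:Q}) is non-negative, and a term that takes two distinct points in one space and the same point twice in the other is positive.
\end{proof}

This completes the proof of Kravtsova's theorem; the rest of the note is supplementary. Neither the argument above nor the one in \cite{Kravtsova} involves the marginals. To take them into account, we move mass in a way that preserves both.

\begin{theo}[\textbf{Non-convexity on the set of couplings}]\label{thm:feasible}
For every $p\in[1,\infty)$, the restriction of $Q$ to $\mathcal{C}(\mu_X,\mu_Y)$ is convex if and only if $\mu_X$ or $\mu_Y$ is a point mass.
\end{theo}

\begin{proof}
If either measure is a point mass, the product $\pi=\mu_X\otimes\mu_Y$ is the only coupling, and convexity is trivial. Otherwise, label the points so that $x_1,x_2,y_1,y_2$ have positive mass, and put $a=d_X(x_1,x_2)>0$ and $b=d_Y(y_1,y_2)>0$. The vector
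\[
v=\delta_{11}-\delta_{12}-\delta_{21}+\delta_{22}
\]
has zero marginals, so $\pi\pm\varepsilon v$ are couplings for $\varepsilon=\min_{i,j\le2}\pi_{ij}>0$. Since $v$ is supported on $i,j\le2$, its cost is given by (\ref{eq:two}). Hence (\ref{eq:gap}) yields
\[
\frac{Q(\pi+\varepsilon v)+Q(\pi-\varepsilon v)}2-Q(\pi)=\varepsilon^2Q(v)=4\varepsilon^2\bigl(|a-b|^p-a^p-b^p\bigr).
\]
This is negative because $|a-b|<\max(a,b)$, so the restriction is not convex.
\end{proof}

In particular, outside the trivial case, no rewriting of the objective that keeps its values on the couplings can make it convex. A closely related problem behaves differently.

\begin{rema}[\textbf{Comparison with the Quadratic Assignment Problem}]\label{rem:QAP}
The assignment problem of Koopmans and Beckmann \cite{Koopmans} has the objective $\sum f_{ik}h_{jl}z_{ij}z_{kl}$, with flows $f$, distances $h$ and a permutation matrix $z$. Its relation to the GW program is discussed in \cite{Kravtsova}. For $f=h=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ the objective is $2(z_{11}z_{22}+z_{12}z_{21})$. It vanishes at point masses and is positive at their average, so it is not convex on $\mathbb{R}^4$. Yet on the doubly stochastic matrices, where $z_{11}=z_{22}=t$ and $z_{12}=z_{21}=1-t$, it equals the strictly convex function $2t^2+2(1-t)^2$. Marginal constraints can thus restore convexity. Theorem \ref{thm:feasible} says that for the GW program they do so only when they leave a single feasible point.
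\end{rema}

We end with a family in which the directions that preserve the marginals account for all the negative eigenvalues.

\begin{exam}[\textbf{Negative eigenvalues of $\Gamma_p$ for equilateral spaces}]\label{ex:count}
Let $m,n\ge2$, and let all non-zero distances in $X$ and $Y$ equal $1$. A coefficient in (\ref{eq:Q}) is then $1$ if exactly one of $i=k$ and $j=l$ holds, and $0$ otherwise. With $J$ denoting the all-ones matrix,
\[
\Gamma_p=J_m\otimes I_n+I_m\otimes J_n-2I_{mn}.
\]
This is the adjacency matrix of the rook's graph, whose spectrum is well known. Indeed, $J_m$ acts as $m$ on constant vectors and as $0$ on vectors with zero sum. Taking tensor products, the eigenvalues of $\Gamma_p$ are $m+n-2$, $m-2$, $n-2$ and $-2$. Only the last is negative. Its eigenspace consists of the vectors with zero marginals and has dimension $(m-1)(n-1)$. For $m=2$ there are exactly $n-1$ negative eigenvalues, counted with multiplicity, which explains the linear growth observed numerically for this family in \cite{Kravtsova}.
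\end{exam}

\end{document}
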